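\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{example}{EXAMPLE}[section]
\newtheorem{remark}{REMARK}[section]
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Prescribing the number of Z-eigenpairs in each mode of a higher order tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real matrix with simple eigenvalues has as many real left eigenvectors as real right eigenvectors. We ask whether the $m$ modes of a real tensor of order $m\ge3$ and dimension $n$ obey any such relation. For Z-eigenpairs they do not. Let $N=((m-1)^n-1)/(m-2)$, and let $r_1,\dots,r_m$ be any integers in $[0,N]$ with the parity of $N$. We construct a nonempty open set of tensors with exactly $r_k$ classes of mode-$k$ Z-eigenpairs for every $k$. We also determine the possible lists for generic positive tensors, and for generic partially symmetric tensors other than fourth order tensors symmetric in three modes. The same independence holds for H-eigenpairs when $m=3$. It holds for $\cB$-eigenpairs with a suitable symmetric $\cB$ of any order $m'\ge2$, although for $m$ and $m'$ both even this result requires all $r_k\ge n$. Independence fails for H-eigenpairs when $n=2$ and $m\ge4$, and there we find the exact maximum of $r_1+\dots+r_m$ over generic tensors.
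\end{abstract}

\section{Introduction}

The spectral theory of tensors goes back to Lim \cite{Lim} and Qi \cite{Qi}. Its two most widely used real notions are the Z-eigenpairs and the H-eigenpairs. Both are cases of the $\cB$-eigenpairs of Chang, Pearson, and Zhang \cite{CPZ} and Cui, Dai, and Nie \cite{CDN}.

A nonsymmetric tensor of order $m$ has $m$ eigenproblems, one for each mode. They extend the right and left eigenproblems of a matrix. Chen, Han, and Zhou \cite{CHZ} defined mode-$k$ $\cB$-eigenpairs, counted the complex ones, and computed the real ones by homotopy methods. They showed by an example that the modes can have different eigenvalues, and they suggested that different modes carry different information. In their example, however, every mode has three classes of Z-eigenpairs. For a matrix with simple eigenvalues, such an agreement of the real counts is forced.

Real eigenpairs have been counted one mode at a time. Cartwright and Sturmfels \cite{CS} showed that a generic tensor has $N=((m-1)^n-1)/(m-2)$ classes of complex E-eigenpairs. For even $N$ they gave tensors with no real ones. Abo, Seigal, and Sturmfels \cite{ASS} conjectured that all $N$ classes can be real for a symmetric tensor, and Kozhasov \cite{Koz} proved this by extending a construction of Gichev \cite{Gic}. Maccioni \cite{Mac} studied the possible counts for binary and ternary forms. Breiding \cite{Bre} computed the expected count for Gaussian tensors. Relations between the modes were studied over $\C$ in \cite[Section 3]{ASS}, where equations linking the $m$ eigenvector configurations were found for $n=2$.

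In this paper we ask which lists $(r_1,\dots,r_m)$ occur as the numbers of real eigenpair classes in the $m$ modes of one tensor. We have not found this question in the literature. Kozhasov's theorem gives the list $(N,\dots,N)$. Our main result, Theorem \ref{thmZ}, shows that for Z-eigenpairs and $m\ge3$ every list with $0\le r_k\le N$ and $r_k\equiv N\pmod 2$ occurs. For instance, if $m$ and $n$ are even, then $m-1$ modes can have only real eigenvectors while the last mode has none. The answer depends on the type of eigenvalue, since for H-eigenpairs with $n=2$ and $m\ge4$ the counts satisfy a further inequality.

Section 2 describes how the eigenproblems of the different modes are linked. Section 3 gives a homotopy that joins two eigenproblems and applies it to $\cB$-eigenpairs. Section 4 treats Z-eigenpairs, and Section 5 treats H-eigenpairs.

\section{Real mode-$k$ eigenpairs}

Let $m\ge3$ and $m'\ge2$, and put
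\[
a=m-1,\qquad b=m'-1,\qquad N_n=\sum_{i=0}^{n-1}a^ib^{n-1-i}.
\]
Write $\R^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$, and $x\cdot y=\sum x_iy_i$ for real or complex vectors. The {\it mode-$k$ map} of $\cA\in\R^{[m,n]}$ is $f_k(x)=\cA^{(k)}x^{m-1}$. It is obtained by contracting $\cA$ with $x$ in every mode but the $k$th, and it is homogeneous of degree $a$.

A symmetric tensor $\cB\in\R^{[m',n]}$ is given by its form $g(x)=\cB x^{m'}$. Put $\beta(x)=\cB x^{m'-1}=\nabla g(x)/m'$. We always assume that $\beta$ has no zero in $\C^n\setminus\{0\}$, and that $g$ is positive definite if $m'$ is even. Both conditions hold near the {\it unit form} $\sum x_i^{m'}$.

\begin{definition}
Let $f$ be a real homogeneous polynomial map of degree $a$. A point $[x]\in\mathbb P^{n-1}(\C)$ is an eigenpoint of $f$ if $f(x)=\lambda\beta(x)$ for some $\lambda\in\C$. It is simple if $(\lambda,x)$ is a nonsingular solution of
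\begin{equation}\label{eig}
f(x)-\lambda\beta(x)=0,\qquad \ell(x)=1,
\end{equation}
where $\ell$ is a linear form equal to $1$ at $x$. The map $f$ is regular if it has $N_n$ simple eigenpoints and $g$ vanishes at none of them.

A tensor is regular if all its mode maps are regular. Its profile is then $(r_1,\dots,r_m)$, where $r_k$ is the number of real eigenpoints of $f_k$.
\end{definition}

Simplicity does not depend on $\ell$. For a regular tensor, $r_k$ is the number of equivalence classes of real mode-$k$ $\cB$-eigenpairs in the sense of \cite{CHZ}. The unit form gives the Z-eigenpairs when $m'=2$ and the H-eigenpairs when $m'=m$. In these two cases a generic tensor is regular (see \cite{CS} and \cite[Theorem 2.2]{ASS}). We use the following count.

\begin{theorem}\label{count}
{\rm\cite[Theorem 2.3]{CHZ}} For generic complex tensors $\cA$ and $\cB$ of orders $m$ and $m'$ and dimension $n$, there are exactly $N_n$ classes of mode-$k$ $\cB$-eigenpairs.
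\end{theorem}

\begin{lemma}\label{nomore}
A regular map has no eigenpoints other than its $N_n$ simple ones. Consequently, the regular tensors with a given profile form an open set.
\end{lemma}
\bp
Let $[x^*]$ be a further eigenpoint, with $\ell(x^*)=1$. Choose a matrix $M$ that annihilates $x^*$ and maps $\ker\ell$ onto a complement of $\C\beta(x^*)$. Then $[x^*]$ is an eigenpoint of $f(x)+s\,\ell(x)^{a-1}Mx$ for all $s$. The Jacobian determinant of (\ref{eig}) at this point has degree exactly $n-1$ in $s$. For small $s\ne0$ we therefore have $N_n+1$ simple eigenpoints. They persist under small perturbations of both tensors, which contradicts Theorem \ref{count}. The second statement now follows from the implicit function theorem.
\ep

\begin{example}{\rm
Let $\cA\in\R^{[4,2]}$ have the nonzero entries
\[
\begin{array}{ll}
A_{2111}=A_{1211}=A_{1121}=2, & A_{1112}=-1,\\
A_{1222}=A_{2122}=A_{2212}=-2, & A_{2221}=1.
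\end{array}
\]
For $g=x\cdot x$, the mode-$k$ eigenpoints are the zeros of $x_1f_{k,2}-x_2f_{k,1}$. This form is $2x_1^4-6x_1^2x_2^2+2x_2^4$ for $k=1,2,3$, and $-x_1^4-12x_1^2x_2^2-x_2^4$ for $k=4$. The profile is $(4,4,4,0)$.
}\end{example}

Fix a partition $\Pi$ of $\{1,\dots,m\}$. A tensor is {\it $\Pi$-symmetric} if it is unchanged by exchanging any two modes in the same block. Such modes have the same mode map (compare \cite[Proposition 2.2]{CHZ}). The partition into singletons imposes no symmetry. We call a list of integers $(r_k)$ {\it admissible} if it is constant on the blocks of $\Pi$ and
\[
0\le r_k\le N_n,\qquad r_k\equiv N_n\pmod 2\qquad(1\le k\le m).
\]
Nonreal eigenpoints come in conjugate pairs, so the profile of a regular $\Pi$-symmetric tensor is admissible. Until the end of Section 4, all data indexed by $k$ are chosen to be constant on the blocks of $\Pi$.

\begin{definition}
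A family $(f_1,\dots,f_m)$ of real homogeneous maps of degree $a$ is compatible if there is a form $F$ such that
\begin{equation}\label{comp}
x\cdot f_k(x)=F(x)\quad(1\le k\le m),\qquad f_1+\dots+f_m=\nabla F.
\end{equation}
\end{definition}

Compatible families form a vector space. The substitution $f_k(x)\mapsto U^Tf_k(Ux)$ preserves this space for every real matrix $U$.

\begin{lemma}\label{tensor}
The compatible families are exactly the families of mode maps of $\Pi$-symmetric tensors. The tensor can be chosen to depend linearly on the family, and to be symmetric when all $f_k$ are equal.
\end{lemma}
\bp
The mode maps of $\cA$ satisfy (\ref{comp}) with $F=\cA x^m$. Conversely, assume (\ref{comp}) and put $h_k=f_k-\nabla F/m$. Then $x\cdot h_k=0$ and $\sum h_k=0$. Differentiating $x\cdot h_k=0$ gives $(Dh_k)^Tx=-h_k$. With Euler's identity, this shows that the skew-symmetric matrix $M_k(x)=(Dh_k-(Dh_k)^T)/m$ satisfies $M_k(x)x=h_k(x)$.

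For $k<m$, regard $M_k$ as a tensor with its row index in mode $k$, its column index in mode $m$, and its $m-2$ arguments $x$ in the other modes. Its mode maps are $h_k$ in mode $k$, $-h_k$ in mode $m$, and zero elsewhere. Adding these $m-1$ tensors to the symmetric tensor of $F$ gives the mode maps $f_k$. Averaging over permutations of the modes within blocks does not change these maps.
\ep

We say that a list is {\it realized for $g$} if it is the profile of a compatible family of regular maps. The next lemma shows that some components of a compatible family can be chosen almost freely. We split the variables as $(x,y)\in\R^p\times\R^q$.

\begin{lemma}\label{extend}
Let $P_k(x,y)\in\R^q$ be homogeneous maps of degree $a$ with $P_k(0,y)=0$. Suppose that $\sum P_k=\nabla_y\Phi$ for some form $\Phi$. Then there are maps $R_k(x,y)\in\R^p$ such that the family $(R_k,P_k)$ is compatible. If all terms of all $P_k$ have degree at least $2$ in $x$, we can take $R_k(0,y)=0$.
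\end{lemma}
\bp
By linearity, we may assume that all $P_k$ and $\Phi$ are homogeneous of degree $j$ in $x$, where $1\le j\le a$. Put
\[
H_k=P_k-\frac1m\nabla_y\Phi,\qquad R_k=\frac1m\nabla_x\Phi-\frac1j\nabla_x(y\cdot H_k).
\]
Euler's identity gives $x\cdot R_k+y\cdot P_k=\Phi$. Since $\sum H_k=0$, we have $\sum R_k=\nabla_x\Phi$. Finally, $R_k$ is homogeneous of degree $j-1$ in $x$.
\ep

\section{Prescribing real $\cB$-eigenpairs via a homotopy}

We build tensors by induction on the dimension. The induction follows the identity
\begin{equation}\label{rec}
N_{p+q}=a^qN_p+b^pN_q.
\end{equation}
The case $q=b=1$ of (\ref{rec}) underlies the symmetric constructions of Gichev \cite{Gic} and Kozhasov \cite{Koz}. We need to control each mode separately while keeping (\ref{comp}). To do so we rescale the variables, as in polyhedral homotopies \cite{HS}.

\subsection{Joining two eigenproblems}

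Let $(f_k(x))$ and $(u_k(y))$ be compatible families in $p$ and $q$ variables. Assume that they are regular for the forms $g_0(x)$ and $g_1(y)$, and put $\beta_i=\nabla g_i/m'$. Let $(R_k,P_k)$ be a compatible family in $(x,y)$ with $P_k(0,y)=0$. Let $\gamma(x,y)$ be a real form of degree $m'$ with $\gamma(x,0)=0$, and write $\gamma_x=\nabla_x\gamma/m'$ and $\gamma_y=\nabla_y\gamma/m'$.

To an eigenvector $x$ of $f_k$ we attach the system
\begin{equation}\label{sysI}
u_k(Y)+P_k(x,Y)=0,\qquad Y\in\C^q.
\end{equation}
To an eigenpair $(\mu,y)$ of $u_k$ we attach the system
\begin{equation}\label{sysII}
R_k(0,y)=\mu\bigl(\beta_0(X)+\gamma_x(X,y)\bigr),\qquad X\in\C^p.
\end{equation}
Real eigenpoints are always represented by real vectors.

\begin{proposition}\label{join}
Suppose that for every $k$:
\begin{itemize}
\item[(i)] $u_k$ has no zero in $\C^q\setminus\{0\}$;
\item[(ii)] at each real eigenpoint of $f_k$, the real solutions of (\ref{sysI}) are nonsingular;
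\item[(iii)] at each eigenpoint of $u_k$, the system (\ref{sysII}) has exactly $b^p$ solutions, all nonsingular.
\end{itemize}
Let $i_k$ be the number of real solutions of (\ref{sysI}), summed over the real eigenpoints of $f_k$. Let $s_k$ be the number of real solutions of (\ref{sysII}), summed over the real eigenpoints of $u_k$. Then for all small $t>0$ the list $(i_k+s_k)$ is realized for
\[
g^t(x,y)=g_0(x)+g_1(y)+\gamma(x,ty)
\]
by a family that tends to $(0,u_k(y))$ as $t\to0$.
\end{proposition}
\bp
We first make all complex solutions of (\ref{sysI}) nonsingular. Add to $P_k$ a small generic real map $C_k(x)$ of degree $a$. Since $\sum C_k=\nabla_y(y\cdot\sum C_k)$ and $a\ge2$, Lemma \ref{extend} restores compatibility without changing $R_k(0,y)$. By (i) and B\'ezout's theorem, (\ref{sysI}) has $a^q$ solutions counted with multiplicity, and they vary continuously. By (ii), $i_k$ is unchanged. The critical values of a polynomial map lie in a proper algebraic subset. Hence for generic $C_k$ all solutions are nonsingular, at every eigenpoint of $f_k$.

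Put $\eps=t^b$ and consider the compatible family
\[
f_k^t(x,y)=\bigl(\eps^af_k(x)+\eps R_k(\eps x,y),\ \ u_k(y)+P_k(\eps x,y)\bigr).
\]
We find its eigenpoints for $g^t$ on two scales.

First put $y=\eps Y$ and $\lambda=\eps^a\Lambda$. Normalize by $\ell(x)=1$, where $\ell$ is real and vanishes at no eigenpoint of $f_k$. After division by $\eps^a$, the equations are
\begin{align*}
f_k(x)+\eps R_k(x,Y)&=\Lambda\bigl(\beta_0(x)+\gamma_x(x,t\eps Y)\bigr),\\
u_k(Y)+P_k(x,Y)&=\Lambda\bigl(\eps^b\beta_1(Y)+t\gamma_y(x,t\eps Y)\bigr).
\end{align*}
At $t=0$ they reduce to the eigenproblem of $f_k$ followed by (\ref{sysI}). This block triangular system has $a^qN_p$ nonsingular solutions, of which $i_k$ are real.

Next put $x=tX$. Normalize by $\ell'(y)=1$, where $\ell'$ is real and vanishes at no eigenpoint of $u_k$. After division of the $x$-equations by $\eps$, we obtain
\begin{align*}
u_k(y)+P_k(\eps tX,y)&=\lambda\bigl(\beta_1(y)+t^{m'}\gamma_y(X,y)\bigr),\\
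\eps^{a-1}t^af_k(X)+R_k(\eps tX,y)&=\lambda\bigl(\beta_0(X)+\gamma_x(X,y)\bigr).
\end{align*}
At $t=0$ this is the eigenproblem of $u_k$ followed by (\ref{sysII}). It has $b^pN_q$ nonsingular solutions, of which $s_k$ are real.

Both systems have real coefficients and are polynomial in $t$. All these solutions therefore continue to small $t>0$ and stay nonsingular. The real ones stay real and the nonreal ones stay nonreal. The resulting eigenpoints tend to points $[x:0]$ in the first case and to points $[0:y]$ in the second, so the two groups are disjoint. The form $g_0+g_1$ is nonzero at all these limits. By (\ref{rec}), $f_k^t$ is regular, and by Lemma \ref{nomore} it has no other eigenpoints.
\ep

\subsection{Adding one variable}

Let $\bar a,\bar b\in\{0,1\}$ be the residues of $a,b$ modulo $2$, and write $a=2e+\bar a$. Note that $e\ge1$.

Fix a real monic polynomial $T(z)=z^b+\sum_{j<b}T_jz^j$ with the following property. For each $j\equiv b\pmod2$ with $0\le j\le b$, there is a real $\kappa_j$ such that $T-\kappa_j$ has simple roots, exactly $j$ of them real. For $b\le2$ we take $T=z^b$. For $b\ge3$ we take $T$ with $b$ distinct real roots and distinct critical values. As $\kappa$ decreases from $0$ to $-\infty$, the number of real roots of $T-\kappa$ then passes from $b$ to $\bar b$ in steps of two.

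For $x\in\R^{n-1}$ and $y\in\R$, put
\[
\gamma(x,y)=m'\sum_{i=1}^{n-1}\sum_{j=0}^{b-1}\frac{T_j}{j+1}\,x_i^{j+1}y^{b-j}.
\]
The $i$th entry of $\gamma_x(X,1)$ is $T(X_i)-X_i^b$, and $\gamma=0$ when $m'\le3$.

\begin{proposition}\label{step}
Let $n\ge2$, and let $g_0$ be sufficiently close to the unit form in $n-1$ variables. Let $0\le\rho\le N_{n-1}$ with $\rho\equiv N_{n-1}\pmod2$. Suppose that every admissible list with all entries at least $\rho$ is realized for $g_0$. Then, for all small $t>0$, every admissible list in dimension $n$ with all entries at least $\bar a\rho+\bar b$ is realized for
\[
g_0(x)+y^{m'}+\gamma(x,ty).
\]
The realizing maps tend to $(0,y^a)$ as $t\to0$.
\end{proposition}
\bp
We apply Proposition \ref{join} with $q=1$, $u_k=y^a$ and $g_1=y^{m'}$. Condition (i) holds, and the only eigenpair of $u_k$ is $(1,1)$ up to scaling.

We first choose $s_k$. Given vectors $c_k\in\R^{n-1}$, put $c=\sum c_k$ and $L_k(x)=(c-c_k)\cdot x$. The family
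\begin{equation}\label{linear}
\bigl(c_ky^a,\ L_k(x)y^{a-1}\bigr)
\end{equation}
is compatible, with form $(c\cdot x)y^a$. If $R_k(0,1)=c_k$ and $g_0$ is the unit form, then (\ref{sysII}) reads $T(X_i)=(c_k)_i$ for $1\le i\le n-1$. Take $c_k=(\kappa_j,\kappa_b,\dots,\kappa_b)$ or, if $b$ is odd, $c_k=(\kappa_1,\dots,\kappa_1)$. Then (iii) holds, and $s_k$ can be any element of
\[
S=\{\bar b\}\cup\{jb^{n-2}:\ 0\le j\le b,\ j\equiv b\ (\mathrm{mod}\ 2)\}.
\]
For these finitely many choices, (iii) and the value of $s_k$ persist when $g_0$ is close to the unit form.

We next choose $i_k$. Let $(f_k)$ have profile $(r_k')$, and represent its real eigenpoints by unit vectors. Choose a real linear form $\ell_k$ such that $\ell_k^2$ takes distinct values at the real eigenpoints of $f_k$. Choose distinct real numbers $\tau_{k1},\dots,\tau_{ke}$ different from these values, and define $P_k$ by
\[
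y^a+P_k(x,y)=Z^{\bar a}\prod_{j=1}^e\bigl(Z^2-\ell_k(x)^2+\tau_{kj}\,x\cdot x\bigr),\qquad Z=y+\frac{L_k(x)}a.
\]
All terms of $P_k-L_k(x)y^{a-1}$ have degree at least $2$ in $x$. Since $q=1$, the gradient condition of Lemma \ref{extend} is automatic. We extend these terms by that lemma and add (\ref{linear}). This gives a compatible family $(R_k,P_k)$ with $R_k(0,1)=c_k$.

At a real eigenpoint, the displayed product has simple roots, so (ii) holds. We have $i_k=\bar ar_k'+2J_k$, where $J_k$ counts the pairs $(x,j)$ with $\ell_k(x)^2>\tau_{kj}$. By the choice of the $\tau_{kj}$, the number $J_k$ can be any integer in $[0,er_k']$.

Thus $i_k$ can be any integer of the parity of $aN_{n-1}$ in $[\bar a\rho,\,aN_{n-1}]$. Indeed, if $a$ is odd and $i_k\le N_{n-1}$, take $r_k'=i_k$ and $J_k=0$. Otherwise take $r_k'=N_{n-1}$. This interval has length at least $2N_{n-1}$, while consecutive elements of $S$ differ by at most $2b^{n-2}\le2N_{n-1}$. Hence $i_k+s_k$ takes every value of the parity of $N_n$ between $\bar a\rho+\bar b$ and $aN_{n-1}+b^{n-1}=N_n$.

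The choices for different blocks are independent. There are finitely many lists, so every sufficiently small $t$ serves for all of them.
\ep

\begin{theorem}\label{thmB}
Let $m\ge3$, $m'\ge2$ and $n\ge1$, and let $\Pi$ be any partition. There are symmetric tensors $\cB\in\R^{[m',n]}$, arbitrarily close to the unit tensor, with the following properties.
\begin{itemize}
\item[(a)] If $m$ or $m'$ is odd, every admissible list is the profile of a regular $\Pi$-symmetric tensor in $\R^{[m,n]}$.
\item[(b)] If $m$ and $m'$ are even, the same holds for every admissible list with all entries at least $n$.
\end{itemize}
If $m'\le3$, then $\cB$ can be the unit tensor itself.
\end{theorem}
\bp
For $n=1$, the maps $f_k=x^a$ realize the only admissible list for $g=x^{m'}$. Put $\rho_1=1$ and $\rho_n=\bar a\rho_{n-1}+\bar b$. Then $\rho_n\le N_n$ and $\rho_n\equiv N_n\pmod 2$. By induction, Proposition \ref{step} gives forms arbitrarily close to the unit form for which all admissible lists with entries at least $\rho_n$ are realized. If $a$ and $b$ are odd, then $\rho_n=n$. Otherwise $\rho_n\le1$, and the lower bound excludes no admissible list. If $m'\le3$, then $\gamma=0$ at each step. Lemma \ref{tensor} supplies the tensors.
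\ep

\section{Prescribing Z-eigenpairs}

In this section $g=x\cdot x$, so $b=1$. Theorem \ref{thmB} settles odd $m$. For even $m$, the average of the mode maps is a gradient and has at least $n$ real eigenpoints. To go below $n$ in some modes while keeping the other counts arbitrary, we add two variables at a time.

\subsection{The case $n=2$}

Let $m$ be even. The eigenpoints of a map $u$ in two variables are the zeros of the binary form $W=y_1u_2-y_2u_1$, and simple zeros give simple eigenpoints. We restrict forms to $y=(\cos\theta,\sin\theta)$. Binary forms of degree $m$ then make up the space $\mathcal T_m$ of real trigonometric polynomials with frequencies $0,2,\dots,m$. Complex values of $\theta$ modulo $\pi$ parametrize the points with $y\cdot y\ne0$.

By (\ref{comp}), the compatible families are those of the form
\[
u_k=\nabla F/m+h_k(y)\,(-y_2,y_1),\qquad \sum h_k=0,
\]
where the $h_k$ are scalar forms of degree $m-2$. For these, $W_k(\theta)=F'(\theta)/m+h_k(\theta)$. Hence $W_1,\dots,W_m\in\mathcal T_m$ come from a compatible family if and only if
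\begin{equation}\label{binary}
\text{their terms of frequency $m$ agree and their mean values sum to zero.}
\end{equation}
For sufficiency, take for $F$ an antiderivative of $\sum W_k$ and put $h_k=W_k-F'/m$. These conditions are closely related to the equations in \cite[Theorem 2.7 and Section 3]{ASS}.

Call $\Pi$ {\it exceptional} if $m=4$ and its blocks have sizes $1$ and $3$.

\begin{lemma}\label{base}
Let $m$ be even and $n=2$. Suppose that $\Pi$ has at least two blocks and is not exceptional. Then every admissible list with a zero entry is realized.
\end{lemma}
\bp
If $r_k>0$, take
\[
W_k(\theta)=2^{m-1}\prod_{j=1}^m\sin(\theta-\theta_{kj}).
\]
Here the $\theta_{kj}$ are distinct small complex numbers with sum zero, closed under conjugation, and exactly $r_k$ of them are real. The term of frequency $m$ is $(-1)^{m/2}\cos m\theta$. The mean value $c_k$ is as close as we wish to $\frac12\binom m{m/2}$.

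If $r_k=0$, take $W_k=c_k+(-1)^{m/2}\cos m\theta$ with $|c_k|>1$. This has $m$ simple nonreal zeros modulo $\pi$. It remains to arrange $\sum c_k=0$.

If the list vanishes on two or more blocks, we do this by giving two of them large constants of opposite signs. Suppose that it vanishes on exactly one block, of size $w\le m-1$. The constant of that block is then determined by the others, and it is close to
\[
-\frac{m-w}{2w}\binom m{m/2}.
\]
For $m\ge6$ this is less than $-1$, because $\binom m{m/2}\ge\binom m2>2(m-1)$. For $m=4$ we have $w\le2$, and it is at most $-3$.
\ep

The exceptional partition has to be excluded.

\begin{proposition}\label{exc}
No regular tensor in $\R^{[4,2]}$ that is symmetric in its last three modes has profile $(4,0,0,0)$.
\end{proposition}
\bp
Let $\alpha\cos(4\theta-\theta_0)$, with $\alpha\ge0$, be the common term of frequency $4$. The mean values satisfy $c_1+3c_2=0$. If $r_1=4$, then $W_1=\pm8\alpha\prod_{j=1}^4\sin(\theta-\theta_j)$ with all $\theta_j$ real. The mean of this product of sines is a sum of six numbers of modulus $1/16$. Thus $|c_1|\le3\alpha$, and so $|c_2|\le\alpha$. It follows that
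\[
W_2(\theta)+W_2(\theta+\pi/2)=2c_2+2\alpha\cos(4\theta-\theta_0)
\]
has a real zero. Hence $W_2$ has one as well.
\ep

\subsection{The general case}

\begin{theorem}\label{thmZ}
Let $m\ge3$ and $n\ge1$, and consider Z-eigenpairs, so that $N_n=((m-1)^n-1)/(m-2)$. The profiles of regular tensors in $\R^{[m,n]}$ are exactly the lists of integers with
\[
0\le r_k\le N_n,\qquad r_k\equiv N_n\pmod2\qquad(1\le k\le m).
\]
More generally, let $\Pi$ be any partition that is not exceptional.
\begin{itemize}
\item[(a)] If $m$ is odd or $\Pi$ has at least two blocks, the profiles of regular $\Pi$-symmetric tensors are exactly the admissible lists.
\item[(b)] If $m$ is even and $\Pi$ has one block, they are exactly the admissible lists $(r,\dots,r)$ with $r\ge n$.
\end{itemize}
\end{theorem}
\bp
The first statement is (a) for the partition into singletons. In case (b), the real eigenpoints are the critical points of $F(x)/(x\cdot x)^{m/2}$ on $\mathbb P^{n-1}(\R)$. By the Lusternik--Schnirelmann theorem, a smooth function on this space has at least $n$ critical points. Theorem \ref{thmB} now gives (b), and it also gives (a) for odd $m$.

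Let $m$ be even, so that $a=2e+1$, $N_2=m$ and $N_n\equiv n\pmod 2$. We prove (a) by induction on $n$. The case $n=1$ is clear. For $n\ge2$, Proposition \ref{step} with $\rho\in\{0,1\}$ realizes every admissible list with no zero entry. So let $(r_k)$ vanish on a block $K$. Then $n$ is even, and by Lemma \ref{base} we may assume $n\ge4$.

By (\ref{rec}), $N_n=N_{n-2}+m+2emN_{n-2}$. We can therefore write
\begin{equation}\label{split}
r_k=r_k'+s_k+2J_k,\qquad 0\le J_k\le e\,r_k's_k,
\end{equation}
with even integers $r_k'\in[0,N_{n-2}]$ and $s_k\in[0,m]$. Indeed, if $r_k\le N_{n-2}+m$, take $J_k=0$. Otherwise take $r_k'=N_{n-2}$ and $s_k=m$. For $k\in K$ we have $r_k'=s_k=0$.

By induction, $(r_k')$ is realized by a family $(f_k)$ in $n-2$ variables $x$, and $(s_k)$ by a family $(\tilde u_k)$ in two variables $y$. Represent each eigenpoint of these maps by one vector $v$ with $v\cdot v=1$. For small $\nu>0$ put
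\[
u_k(y)=(y\cdot y)^ey+\nu\tilde u_k(y).
\]
This family is compatible, since $(y\cdot y)^ey=\nabla(y\cdot y)^{m/2}/m$. It is regular and has the same eigenpoints as $(\tilde u_k)$. Its eigenvalues are $1+\nu\tilde\mu$, where $\tilde\mu$ runs over those of $\tilde u_k$, so they are nonzero. With $\gamma=0$, conditions (i) and (iii) of Proposition \ref{join} follow, and the systems (\ref{sysII}) contribute $s_k$ real solutions.

For $k\notin K$, take real bilinear forms $L_{k1},\dots,L_{ke}$ and put
\[
P_k(x,y)=\Bigl(\prod_{j=1}^e\bigl(y\cdot y+2L_{kj}(x,y)+x\cdot x\bigr)-(y\cdot y)^e\Bigr)\,y.
\]
For $k\in K$, put $P_k=-|K|^{-1}\sum_{l\notin K}P_l$. Then $\sum P_k=0$, so Lemma \ref{extend} provides the maps $R_k$. For $k\in K$ the map $f_k$ has no real eigenpoints, so (ii) is vacuous and $i_k=0$.

Fix $k\notin K$. Let $x$ and $v$ run over the real eigenpoints of $f_k$ and $\tilde u_k$. The $r_k's_k$ tensors $x\otimes v$ are pairwise nonproportional. For a generic bilinear form $L$, the numbers $|L(x,v)|$ are therefore distinct and nonzero. By scaling the $L_{kj}$ we can arrange that exactly $J_k$ triples $(x,v,j)$ satisfy $|L_{kj}(x,v)|>1$, and that none gives equality. After a small perturbation, the polynomial
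\[
\pi_{x,v}(\tau)=\prod_{j=1}^e\bigl(\tau^2+2L_{kj}(x,v)\tau+1\bigr)
\]
has $2e$ distinct roots for each real $x$ and each eigenpoint $v$, real or not. These roots are nonzero.

For real $x$, the system (\ref{sysI}) has the solution $Y=0$. It also has the solutions $Y=\tau v$, where $\tilde u_k(v)=\tilde\mu v$ and
\[
\pi_{x,v}(\tau)+\nu\tilde\mu\,\tau^{2e}=0.
\]
For small $\nu$ these are $1+2em=a^2$ distinct solutions. By (i) and B\'ezout's theorem there are no others, and all are nonsingular. Thus (ii) holds. A solution $\tau v$ is real exactly when $v$ and $\tau$ are real. Summing over $x$ gives $i_k=r_k'+2J_k$ for small $\nu$. By Proposition \ref{join} and (\ref{split}), the list $(r_k)$ is realized for $x\cdot x+y\cdot y$.
\ep

\begin{corollary}
Let $m\ge3$ and $n\ge2$. For Z-eigenpairs, the profiles of regular tensors with positive entries are exactly the lists with $1\le r_k\le N_n$ and $r_k\equiv N_n\pmod2$. Each of them occurs arbitrarily close to the all-ones tensor.
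\end{corollary}
\bp
By Brouwer's fixed point theorem on the simplex, a positive tensor has a positive eigenvector in every mode. Conversely, apply Theorem \ref{thmZ} in dimension $n-1$, followed by Proposition \ref{step} and Lemma \ref{tensor}. Each such list is then the profile of tensors tending to $e_n^{\otimes m}$, where $e_n$ is the last coordinate vector. An orthogonal change of variables and a scaling take this limit to the all-ones tensor, and both preserve profiles.
\ep

\section{Prescribing H-eigenpairs}

We now take $m'=m$ and $g=\sum x_i^m$, and impose no symmetry. Here $N_n=n(m-1)^{n-1}$. Theorem \ref{thmB} gives the complete answer in order three.

\begin{corollary}
For H-eigenpairs, the profiles of regular tensors in $\R^{[3,n]}$ with $n\ge2$ are exactly the triples of even integers in $[0,n2^{n-1}]$.
\end{corollary}

In higher order and dimension two, the modes constrain one another.

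\begin{theorem}\label{thmH}
Let $m\ge3$. For H-eigenpairs, the maximum of $r_1+\dots+r_m$ over the regular tensors in $\R^{[m,2]}$ is
\[
2m(m-1)-2\lfloor m/2\rfloor+2.
\]
It is attained by the profile $(2m-2,\dots,2m-2,\,2\lceil m/2\rceil)$. Thus for $m\ge4$ a regular tensor in $\R^{[m,2]}$ can have only real eigenpoints in $m-1$ of its modes, but not in all $m$.
\end{theorem}
\bp
Put $x=(1,z)$ and $\varphi(z)=F(1,z)$. By (\ref{comp}), $f_{k,1}+zf_{k,2}=\varphi$ and $\sum f_{k,2}=\varphi'$. The mode-$k$ eigenpoints in this chart are the roots of
\begin{equation}\label{WH}
W_k(z)=f_{k,2}-z^af_{k,1}=(1+z^m)f_{k,2}-z^a\varphi.
\end{equation}
After a small perturbation, which preserves the profile, each $W_k$ has degree $2a$ and $W_k(0)\ne0$.

Let $\omega^m=-1$. By (\ref{WH}), all the numbers $W_k(\omega)$ equal $-\omega^a\varphi(\omega)$, and
\[
\sum_kW_k'(\omega)=m\omega^a\varphi'(\omega)-m\bigl(a\omega^{a-1}\varphi(\omega)+\omega^a\varphi'(\omega)\bigr)=-ma\,\omega^{a-1}\varphi(\omega).
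\]
Put $\Omega=W_1\cdots W_m$. It follows that $\omega$ is a root of
\[
D(z)=z\Omega'(z)-ma\,\Omega(z)=z^{ma+1}\bigl(z^{-ma}\Omega(z)\bigr)'.
\]
So $D$, which has degree $2ma$, has at least $2\lfloor m/2\rfloor$ nonreal roots. Counted with multiplicity, $\Omega$ has $\sum r_k$ real roots, all nonzero. Rolle's theorem on the two half-lines then gives $D$ at least $\sum r_k-2$ real roots. This proves the upper bound.

To attain it, note that every map $f$ of degree $a$ gives a compatible family
\[
f_1=\dots=f_{m-1}=f,\qquad f_m=\nabla(x\cdot f)-(m-1)f.
\]
Let $\psi(z)=\prod_{j=1}^a(1+jz)$, and first take $f(1,z)=(\psi(\eps z),0)$ with $\eps>0$. Then $\varphi(z)=\psi(\eps z)$, $W_1=-z^a\varphi$ and $W_m=(1+z^m)\varphi'-z^a\varphi$. As $\eps\to0$,
\[
\eps^aW_m(Z/\eps)\to Z^a\bigl(Z\psi'(Z)-\psi(Z)\bigr),\qquad
\eps^{-1}W_m(\eps^{1/a}Z)\to\psi'(0)-Z^a.
\]
The function $\psi(Z)/Z$ has a critical point between any two consecutive roots of $\psi$, and one in $(0,\infty)$. So $Z\psi'-\psi$ has $a$ simple nonzero real roots. Since $\psi'(0)>0$, the second limit has $a$ simple roots, of which one is real for odd $a$ and two are real for even $a$. Fix a small $\eps<1/a$. Then $W_m$ has $2a$ simple roots, exactly $2\lceil m/2\rceil$ of them real.

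Now replace the second component of $f(1,z)$ by $z^a-\prod_{j=1}^a(z-j\delta)$. For small $\delta>0$, the conclusion about $W_m$ persists. The polynomial $W_1$ has $a$ simple real roots near those of $\psi(\eps z)$. It has $a$ more near zero, because $\delta^{-a}W_1(\delta Z)\to-\prod_{j=1}^a(Z-j)$. Finally, if $\omega^m=-1$, then $W_k(\omega)$ is close to $-\omega^a\psi(\eps\omega)\ne0$. The family is therefore regular and has the stated profile.
\ep

\begin{remark}{\rm
Three cases are not settled here.
\begin{itemize}
\item[(a)] For H-eigenpairs with $m\ge4$, we do not know the full set of profiles. When $n\ge3$, we do not know whether any admissible list is missing.
\item[(b)] For even $m$ and even $m'\ge4$, Theorem \ref{thmB} does not cover lists with an entry below $n$.
\item[(c)] For Z-eigenpairs and the exceptional partition, Theorem \ref{thmB} gives all admissible lists with entries at least $n$, and Proposition \ref{exc} excludes one list when $n=2$. We have not classified the remaining lists.
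\end{itemize}
}\end{remark}

\end{document}
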